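# Ex-Post Revenue Adequacy in Risk-Sensitive Dispatch under Line Failures: Sharp Bounds and Algorithm Design

Claude

*Autonomous unpublished manuscript*

**Abstract—** Madavan, Dahlin, Bose, and Tong proved that marginal pricing of risk-sensitive security-constrained dispatch leaves the system operator with nonnegative revenue before a contingency occurs. We strengthen this theorem and determine the worst-case cost of remaining solvent afterwards, when redispatch and lost load are reimbursed in full. We assume DC flows, line contingencies, convex costs, and nonnegative recourse costs. Short-term emergency ratings are at least $\beta\in(0,1)$ times the drastic-action ratings, and congestion rent is available to the operator. If risk is measured by the conditional value at risk (CVaR) at level $\alpha$, revenue is at least the CVaR of the recourse cost plus a fraction $\beta$ of the merchandising surplus. A deficit therefore has probability below $(1-\alpha)(1-\beta)$. For any smaller tolerance $\varepsilon>0$, three convex programs give a dispatch and marginal prices with deficit probability below $\varepsilon$. The risk-adjusted cost rises by at most $\big(\sqrt{1-\varepsilon/(1-\alpha)}-\sqrt\beta\big)^2/(1-\beta)$ times the $\mathrm{CVaR}_{1-\varepsilon}$ of the original recourse cost. This constant is optimal among all settlements that leave each bus, in each scenario, at least as well off as under self-supply.

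## I. Introduction

A system operator (SO) schedules generation before it knows which transmission lines will be in service. Corrective security-constrained dispatch handles this uncertainty by planning a recourse action for each credible failure [2]. The risk-sensitive formulation (R-SCED) of Madavan, Dahlin, Bose, and Tong [1] buys energy and reserves together, and penalizes lost load through its conditional value at risk (CVaR). Their main result concerns the *locational marginal prices under security* (S-LMP), which originate in [3]. Under these prices, the merchandising surplus is nonnegative, even after generators receive their lost opportunity costs [1, Theorems 1 and 2].

That guarantee counts only the payments made in advance. Once a line fails, generators may be redispatched and load may be shed. An SO that reimburses these costs faces a random bill, and nonnegative revenue need not cover it. We ask how likely a deficit is, and how much efficiency must be given up to make it less likely.

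Earlier work on stochastic markets offers several partial answers. Revenue adequacy and cost recovery both hold in expectation in [4]. Revenue adequacy holds in every scenario in [5], with cost recovery in expectation. The roles are reversed in [6] and in the energy-reserve market of Shi, Guo, Tong, Wu, and Sun [7]. The latter reimburses recourse as we do, and shows that the SO's expected balance equals the congestion rent. Kazempour, Pinson, and Hobbs [8] obtain both properties in every scenario of an energy-only market, using a mixed-integer program and accepting a loss of efficiency. We know of no sharp a priori bound on such a loss, in their model or in that of [1].

Our results depend on the network through one number. Let $\beta\in(0,1)$ be a lower bound on the ratio of a line's short-term emergency rating to its drastic-action rating. The 24-bus study in [1] has $\beta=1.2/1.7$. For DC networks with line contingencies, convex costs, and nonnegative recourse costs, we prove the following.

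- Under S-LMP, revenue net of lost opportunity costs is at least the CVaR of the recourse cost plus $\beta$ times the merchandising surplus. The bound is attained.
- If this revenue funds the recourse, a deficit has probability below $(1-\alpha)(1-\beta)$, where $\alpha$ is the CVaR level. The same number bounds the probability of *ever* running a cumulative deficit when the market is repeated under stationary outages.
- Any smaller deficit probability can be reached with at most three convex programs. In particular, deficits can be eliminated at a cost of at most $(1-\sqrt\beta)/(1+\sqrt\beta)$ times the largest recourse cost of the R-SCED solution. This fraction is below $8.7\%$ for the ratings above.
- The resulting tradeoff is worst-case optimal among settlements that protect each bus, in each scenario, against doing worse than self-supply. These may be nonlinear, discriminatory, or scenario-dependent.

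Two ingredients are due to others. Revenue is known to cover congestion rent plus risk-weighted recourse cost: this is [7, Theorem 4] for expected costs, and for CVaR it is implicit in the proofs in [1]. We bound the rent by applying Hogan's simultaneous feasibility argument [9] to a scaled injection; the same scaling describes derated transmission rights in [10]. Our additional observation is that the rent must grow with the cost of any extra caution in the dispatch. Caution thus raises revenue while it lowers the bill, and balancing the two effects gives the exact constant.

Section II recalls R-SCED and its prices, and Section III defines ex-post adequacy. Section IV states the results. Section V gives the algorithm, and Section VI evaluates the bounds. Proofs are in the Appendix.

**Table I. Major symbols**

| Symbol | Meaning |
|---|---|
| $s$ | Schedule of generation, reserves, and recourse |
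| $C,\ W,\ \mathcal C$ | Generation cost, reserve cost, random recourse cost |
| $R,\ M$ | $\mathrm{CVaR}_\alpha[\mathcal C]$ and $\mathrm{CVaR}_{1-\varepsilon}[\mathcal C]$ |
| $J$ | Risk-adjusted cost $C+W+R$ |
| MS, LOC, TR | Merchandising surplus, lost opportunity cost, total revenue |
| $\beta$ | Lower bound on the ratio of emergency ratings |
| $\varepsilon,\ q$ | Deficit tolerance and the ratio $\varepsilon/(1-\alpha)$ |

## II. Preliminaries

We use the model of [1] with more general costs. The network has $n$ buses and demand $d\in\mathbb R^n$. Generation $g$ lies in a bounded box $\mathcal G=\prod_i\mathcal G_i=[\underline g,\overline g]$ and costs $C(g)=\sum_i c_i(g_i)$, where each $c_i:\mathbb R\to\mathbb R$ is convex. Downward and upward reserves cost $W=\underline c_r^\top\underline r+\overline c_r^\top\overline r$, with $\underline c_r,\overline c_r\ge0$.

Contingency $k\in[K]=\{1,\dots,K\}$ removes one or more lines and has probability $p_k>0$. The nominal outcome $k=0$ has probability $p_0=1-\sum_{k\ge1}p_k$. The matrices $H$ and $H_k$ map injections to directed line flows in the nominal network and in contingency $k$. Nominal flows are limited by $f$. Flows just after a failure are limited by the drastic-action ratings $f_k^{\sf DA}$, and flows after recourse by the short-term emergency ratings $f_k^{\sf SE}$.

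Recourse consists of redispatch $\delta g_k$ and load shed $\delta d_k$. Its cost $\mathcal C_k$ is the sum of the participants' own recourse costs, which are finite convex functions that vanish at zero. Set $\mathcal C_0=0$, and let $\mathcal C$ equal $\mathcal C_k$ in outcome $k$. In [1], generation costs are linear and $\mathcal C_k=v^\top\delta d_k$, where $v\ge 0$ is the value of lost load. For $\alpha\in[0,1)$, risk is measured by [11]

$$\mathrm{CVaR}_\alpha[\mathcal C]=\min_z\ z+\frac{\mathbb E[\mathcal C-z]^+}{1-\alpha},$$

where the expectation includes the nominal outcome.

A *schedule* is a tuple $s=(g,\underline r,\overline r,\delta g,\delta d)$. Write $R(s)=\mathrm{CVaR}_\alpha[\mathcal C]$. R-SCED minimizes $J(s)=C(g)+W(s)+R(s)$ subject to, for all $k\in[K]$,

$$(\lambda,\mu):\quad \mathbf 1^\top(g-d)=0,\quad H(g-d)\le f,\tag{1a}$$

$$(\mu_k^{\sf DA}):\quad H_k(g-d)\le f_k^{\sf DA},\tag{1b}$$

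$$(\lambda_k,\mu_k^{\sf SE}):\quad \mathbf 1^\top(\delta g_k+\delta d_k)=0,\quad H_k(g-d+\delta g_k+\delta d_k)\le f_k^{\sf SE},\tag{1c}$$

$$g,\ g+\delta g_k\in\mathcal G,\quad -\underline r\le\delta g_k\le\overline r,\quad \underline r,\overline r\ge0,\quad 0\le\delta d_k\le\Delta_d.\tag{1d}$$

The following assumption is in force throughout.

**Assumption 1.** The constraints (1) are feasible, and:

1. $f\ge0$, $f_k^{\sf DA}\ge0$, and $f_k^{\sf SE}\ge\beta f_k^{\sf DA}$ for all $k$, where $\beta\in(0,1)$;
2. either every $\mathcal C_k$ is nonnegative on (1d), or $p_0\ge1-\alpha$.

Every feasible instance of [1] with positive, finite ratings satisfies this assumption for some $\beta$. The alternative $p_0\ge1-\alpha$ permits negative recourse costs, such as fuel saved by downward redispatch.

**Definition 1.** An *S-LMP* is a vector

$$\pi=\lambda\mathbf 1-H^\top\mu-\sum_{k=1}^K H_k^\top(\mu_k^{\sf DA}+\mu_k^{\sf SE})\tag{2}$$

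formed from optimal Lagrange multipliers of (1a)–(1c).

Energy is traded at $\pi$, and reserves are paid their offered cost $W$. The reserve payments of [1] also equal $W$, by stationarity and complementary slackness in $\underline r$ and $\overline r$. The merchandising surplus, aggregate lost opportunity cost, and total revenue are

$$
\begin{aligned}
\mathrm{MS}&=\pi^\top(d-g)-W,\\
\mathrm{LOC}&=\max_{\hat g\in\mathcal G}\{\pi^\top\hat g-C(\hat g)\}-\{\pi^\top g-C(g)\},\\
\mathrm{TR}&=\mathrm{MS}-\mathrm{LOC}.
\end{aligned}\tag{3}
$$

For S-LMP, Theorems 1 and 2 of [1] state that $\mathrm{MS}\ge0$ and $\mathrm{TR}\ge0$.

## III. Formulating Ex-Post Revenue Adequacy

As in [7], suppose that the SO reimburses each participant's realized recourse cost. Loads are then fully compensated for interruptions. Generator $i$ earns $\max_{\hat g_i\in\mathcal G_i}\{\pi_i\hat g_i-c_i(\hat g_i)\}$ in every outcome. It recovers its costs whenever it is able to produce nothing at no cost. The SO's final balance is $\mathrm{TR}-\mathcal C$, and a *deficit* occurs when this balance is negative.

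Fix a tolerance $\varepsilon\in(0,1-\alpha]$, and put

$$q=\frac{\varepsilon}{1-\alpha},\qquad M(s)=\mathrm{CVaR}_{1-\varepsilon}[\mathcal C].$$

**Definition 2.** A schedule and its prices are *$\varepsilon$-adequate* if $\mathrm{TR}\ge M(s)$.

**Proposition 1.** *An $\varepsilon$-adequate market has deficit probability less than $\varepsilon$. If $\varepsilon\le\min_{k\ge1}p_k$, it has no deficit in any outcome. If the same schedule and prices are repeated forever, and the outcomes form a stationary sequence with law $(p_k)$, then the probability that the SO's cumulative balance is ever negative is at most $\varepsilon$.*

The last statement requires neither initial capital nor independent outages.

To obtain adequacy for small $\varepsilon$, we put extra weight on the tail. For $\tau\ge0$, define

$$\text{R-SCED}(\tau):\qquad\text{minimize } J(s)+\tau M(s)\quad\text{subject to (1)}.\tag{4}$$

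Its S-LMPs are given by (2), using its own multipliers. Efficiency is always measured by the original objective $J$.

### A. Relation to other settlements

Our lower bound allows much more than nodal pricing. A *settlement* for a schedule specifies an arbitrary net payment $t_{i,k}$ from the participants at bus $i$ to the SO in outcome $k$. The SO's balance is $\sum_i t_{i,k}$.

**Definition 3.** A settlement is *admissible* if, for every outcome $k$ and every bus with $d_i\in\mathcal G_i$, the payment $t_{i,k}$ plus the generation, reserve, and recourse costs incurred at bus $i$ is at most $c_i(d_i)$.

Thus a bus that can serve its own demand never does worse by joining the market. The settlement above is admissible for every price vector $\pi$, because the total in Definition 3 equals $\pi_id_i-\max_{\hat g_i}\{\pi_i\hat g_i-c_i(\hat g_i)\}$. Designs that protect participants only in expectation, such as [5], need not be admissible.

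### B. A two-bus network

The following instance, denoted $\mathcal N(\gamma)$, lies within the linear model of [1]. Two buses are joined by parallel lines A and B. For some $a\ge1/\beta$, their nominal capacities are $1$ and $1/a$, and their susceptances are proportional to these capacities. The emergency ratings are $f^{\sf DA}=af$ and $f^{\sf SE}=\beta af$.

Contingency 1 is the loss of A and has probability $\varepsilon$. It limits the transfer to $1$ before recourse and to $\beta$ after recourse. A unit transfer is feasible in the nominal network and after the loss of B. The loss of B may therefore be included as a second contingency without affecting any argument.

Demand is $d=(0,1)$. All of it may be shed, at a cost of $1$ per unit, and redispatch is free. Both generators have range $[0,2]$. Their marginal costs are $0$ at bus 1 and $\gamma\ge0$ at bus 2. Each offers reserves at $1.2$ times its marginal cost.

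## IV. Pricing with Ex-Post Guarantees

Let $s^\star$ be any solution of R-SCED. Write $J^\star,R^\star,M^\star$ for the values of $J,R,M$ at $s^\star$.

### A. Revenue Adequacy

**Theorem 1.** *Under Assumption 1, the schedule $s^\star$ and every S-LMP of R-SCED satisfy*

$$\mathrm{TR}\ \ge\ \mathrm{CVaR}_\alpha[\mathcal C]+\beta\,(\mathrm{MS}+W).\tag{5}$$

*They also satisfy*

$$\mathrm{TR}\ge\beta\,\mathrm{MS}\ge0,\qquad \mathrm{TR}\ge\frac{\mathrm{CVaR}_\alpha[\mathcal C]}{1-\beta}.\tag{6}$$

*For all $\alpha$ and $\beta$, each of these three lower bounds on $\mathrm{TR}$ is attained, with $\mathrm{TR}>0$, by a primal-dual solution on a two-bus network.*

Lost opportunity costs under S-LMP vanish in the experiments of [1], while the theorem there allows them to consume the entire surplus. By (6), their largest possible share is exactly $1-\beta$.

**Theorem 2.** *Under Assumption 1, the schedule $s^\star$ with any S-LMP of R-SCED is $(1-\alpha)(1-\beta)$-adequate. In particular, no outcome produces a deficit if $p_k\ge(1-\alpha)(1-\beta)$ for all $k\in[K]$.*

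This result needs no change to the dispatch or to the prices. It is informative even for a risk-neutral SO, whose deficit probability is below $1-\beta$.

### B. The Cost of a Smaller Deficit Probability

Define

$$\Lambda=\frac{\big([\sqrt{1-q}-\sqrt\beta\,]^+\big)^2}{1-\beta}.\tag{7}$$

This constant is zero exactly when $\varepsilon\ge(1-\alpha)(1-\beta)$.

**Theorem 3.** *Let Assumption 1 hold, and let $\varepsilon\in(0,1-\alpha]$. Algorithm 1 returns a weight $\tau\in[0,[1-\beta-q]^+]$ and a solution $s$ of R-SCED$(\tau)$ such that*

$$J(s)\le J^\star+\Lambda M^\star.\tag{8}$$

*The schedule $s$ is $\varepsilon$-adequate with every S-LMP of R-SCED$(\tau)$. If $C(g^\star)\ge0$, then also $J(s)\le(1+\Lambda/q)J^\star$.*

No admissible settlement improves these constants, even if only the single-period deficit probability is constrained.

**Theorem 4.** *Let $\alpha\in[0,1)$, $\beta\in(0,1)$, and $0<\varepsilon<(1-\alpha)(1-\beta)$. Consider $\mathcal N(\gamma)$ with $\gamma=1-\sqrt{\beta(1-q)}$. If a feasible schedule $s$ has an admissible settlement with deficit probability less than $\varepsilon$, then*

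$$J(s)\ \ge\ J^\star+\Lambda M^\star=(1+\Lambda/q)J^\star>J^\star.$$

Theorems 3 and 4 determine the worst-case tradeoff for every $\alpha$, $\beta$, and $\varepsilon\le1-\alpha$. They do not assert that Algorithm 1 is cheapest on each individual instance. Theorem 4 also shows that the probability in Theorem 2 cannot be lowered by any admissible settlement of the efficient schedule.

**Corollary 1.** *Under Assumption 1, Algorithm 1 with $\varepsilon=\min\{1-\alpha,p_1,\dots,p_K\}$ gives a market with no deficit in any outcome, and*

$$J(s)-J^\star\le\frac{1-\sqrt\beta}{1+\sqrt\beta}\ \max_{0\le k\le K}\mathcal C_k(s^\star).$$

*For fixed $\alpha$ and $\beta$, no smaller coefficient is achievable on all instances by admissible settlements without deficits.*

### C. Lost Opportunity Cost Payments and Transmission Rights

The guarantees do not depend on out-of-market LOC payments. Following [7], replace $g+\delta g_k\in\mathcal G$ in (1d) by

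$$\underline g\le g-\underline r,\qquad g+\overline r\le\overline g.\tag{9}$$

In the resulting problem, price energy by (2). Price reserves at $\sum_k\underline\rho_k$ and $\sum_k\overline\rho_k$, where $\underline\rho_k,\overline\rho_k$ are the multipliers of $-\underline r\le\delta g_k\le\overline r$. Let $\mathrm{MS}'$ be the merchandising surplus at these prices. The profit-maximization claim below extends [7, Theorem 3].

**Proposition 2.** *Reduce the reserves of the schedules in Theorems 2 and 3 as needed to satisfy (9). At the prices just described, each generator's energy and reserves jointly maximize its profit. Both theorems hold with $\mathrm{MS}'$ in place of $\mathrm{TR}$.*

Our bounds use congestion rent, part of which may be owed to holders of financial transmission rights. A portfolio of rights is a vector $w$ with $\mathbf 1^\top w=0$, and it is paid $-\pi^\top w$.

**Proposition 3.** *Suppose that $Hw\le f$ and $H_kw\le\phi\beta f_k^{\sf DA}$ for all $k$, where $\phi\in[0,1)$. Then Theorems 2 and 3 hold for the net revenue $\mathrm{TR}+\pi^\top w$, with $\beta$ replaced by $\beta_\phi=\beta(1-\phi)/(1-\phi\beta)$.*

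The margin $\beta_\phi$ tends to zero as $\phi\to1$. An SO that wants these guarantees should therefore leave some emergency capacity unsold.

## V. Solution via Three Convex Programs

The right weight $\tau$ depends on the instance, but no search over $\tau$ is needed. We impose (8) as a budget and read the weight from its multiplier.

**Algorithm 1.** Clearing with deficit tolerance $\varepsilon$.

1. Solve R-SCED, and set $B=J^\star+\Lambda M^\star$. If $\Lambda M^\star=0$, return $s^\star$ and $\tau=0$.
2. Set $\bar\tau=1-\beta-q$, and find a solution $\bar s$ of R-SCED$(\bar\tau)$. If $J(\bar s)\le B$, return $\bar s$ and $\bar\tau$.
3. Minimize $M(s)$ subject to (1) and $J(s)\le B$. Let $\omega$ be an optimal multiplier of the budget constraint. Return the minimizer and $\tau=1/\omega$.

The proof of Theorem 3 shows that $\omega>0$. Dividing the network multipliers in Step 3 by $\omega$ gives multipliers for R-SCED$(\tau)$, so the prices require no further solve. With piecewise linear costs, all three problems are linear programs. The second CVaR term adds $O(K)$ variables and constraints to R-SCED.

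## VI. Numerical Examples

Table II uses the rating ratio $\beta=12/17$ and the failure probability $0.0014$ from the 24-bus study in [1]. Its entries are rounded values of our formulas with $\varepsilon=0.0014$, rather than simulation results.

**Table II. Guarantees for $\beta=12/17$ and $p_k=0.0014$**

| $\alpha$ | Bound on deficit probability under R-SCED | Coefficient $\Lambda$ for eliminating deficits |
|---|---|---|
| 0 | 0.294 | 0.086 |
| 0.6 | 0.118 | 0.085 |
| 0.9 | 0.029 | 0.079 |
| 0.99 | 0.003 | 0.026 |

For $\alpha\ge0.9953$, R-SCED already has no deficits. Note that $\Lambda$ multiplies a tail cost. When failures are rare, this cost can be much larger than $R^\star$, and Theorem 4 shows that the dependence is unavoidable.

To illustrate the algorithm, take $\mathcal N(0.28)$ with $\beta=0.64$, $\alpha=0.9$, and $\varepsilon=0.019$. Then $q=0.19$ and $\Lambda=1/36$. R-SCED imports all demand and sheds $0.36$ when line A fails. No price vector gives total revenue above $0.28$, so this failure causes a deficit.

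Algorithm 1 has an extra budget of $0.01$ and reaches Step 3. It returns $g_2=1/9$, $\tau=0.09$, and $\pi=(0,0.28)$. Revenue is now $0.28\cdot 8/9$, and the compensation for lost load is $0.36-1/9$. Both equal $56/225$.

## VII. Conclusion

Under Assumption 1, S-LMP gives the SO a revenue margin governed by the ratio of its emergency line ratings. We found this margin, the deficit probability it guarantees, and the exact worst-case cost of a smaller deficit probability. Marginal pricing of a slightly modified objective attains that cost, and no admissible settlement has a better worst case.

The analysis assumes convex costs, price-taking participants, and known failure probabilities. It does not cover unit commitment or generator outages. The latter call for generator-specific prices or charges [7], [12], and finding the corresponding tradeoff remains open.

## Appendix

### A. Optimality conditions and two lemmas

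Reserves can be capped at $\overline g-\underline g$ without raising any cost. The problems in Algorithm 1 therefore attain their minima by compactness. We use the following form of [13, Theorem 28.2]: a convex program with finite-valued functions and finite optimal value has optimal multipliers if some feasible point satisfies its non-affine inequalities strictly. This applies to (4), whose constraints are affine.

Let $V_\tau$ be the optimal value of (4), and put $x=g-d$. Optimal multipliers have $\mu,\mu_k^{\sf DA},\mu_k^{\sf SE}\ge0$. For every schedule satisfying (1d), they give

$$
\begin{aligned}
V_\tau\le L(s):={}&J(s)+\tau M(s)-\lambda\mathbf 1^\top x+\mu^\top(Hx-f)\\
&+\sum_k\Big[(\mu_k^{\sf DA})^\top(H_kx-f_k^{\sf DA})-\lambda_k\mathbf 1^\top(\delta g_k+\delta d_k)\Big]\\
&+\sum_k(\mu_k^{\sf SE})^\top\big(H_k(x+\delta g_k+\delta d_k)-f_k^{\sf SE}\big).
\end{aligned}\tag{10}
$$

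Define the congestion rent by

$$\mathrm{CR}=\mu^\top f+\sum_k\big[(\mu_k^{\sf DA})^\top f_k^{\sf DA}+(\mu_k^{\sf SE})^\top f_k^{\sf SE}\big].$$

**Lemma 1.** *Let $s$ solve R-SCED$(\tau)$, and take any optimal multipliers. Let $g'$ be the nominal generation of any feasible schedule. Then*

$$\mathrm{TR}\ge R(s)+\tau M(s)+\mathrm{CR},\tag{11}$$

$$\mathrm{CR}\ge\beta\,\pi^\top(d-g'),\tag{12}$$

$$(1-\beta)\,\mathrm{CR}\ge\beta\,\big(V_\tau-C(g')\big).\tag{13}$$

*Proof.* For any $\hat g\in\mathcal G$, the schedule with generation $\hat g$, no reserves, and no recourse satisfies (1d). It has $W=R=M=0$, so (10) gives

$$V_\tau+\mathrm{CR}\le C(\hat g)+\pi^\top(d-\hat g).\tag{14}$$

By (3),

$$\mathrm{TR}=\min_{\hat g\in\mathcal G}\{C(\hat g)+\pi^\top(d-\hat g)\}-C(g)-W(s).$$

Since $V_\tau=C(g)+W(s)+R(s)+\tau M(s)$, inequality (11) follows from (14).

Next let $x'=g'-d$. By (2), (1a), and (1b),

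$$
\begin{aligned}
\pi^\top(d-g')&=\mu^\top Hx'+\sum_k(\mu_k^{\sf DA}+\mu_k^{\sf SE})^\top H_kx'\\
&\le\mu^\top f+\sum_k(\mu_k^{\sf DA}+\mu_k^{\sf SE})^\top f_k^{\sf DA}.
\end{aligned}
$$

Assumption 1 bounds the last expression by $\mathrm{CR}/\beta$, which proves (12). Finally, (14) with $\hat g=g'$ and (12) give $\beta(V_\tau+\mathrm{CR}-C(g'))\le\mathrm{CR}$. This is (13). ∎

**Lemma 2.** *Every schedule satisfying (1d) has $0\le qM\le R$. If $\mathbb P(\mathcal C\ge y)\ge\varepsilon$, then $M\ge y$.*

*Proof.* For $e\in(0,1]$, let $\psi_e(z)=z+\mathbb E[\mathcal C-z]^+/e$. Its right derivative is $1-\mathbb P(\mathcal C>z)/e$. If $\mathbb P(\mathcal C\ge y)\ge e$, then $\psi_e$ is nonincreasing on $(-\infty,y]$. It therefore has a minimizer $z\ge y$, and its minimum is at least $y$. Taking $e=\varepsilon$ proves the second claim.

Assumption 1 gives $\mathbb P(\mathcal C\ge0)\ge1-\alpha\ge\varepsilon$. Hence $M\ge0$, and $\psi_{1-\alpha}$ has a minimizer $z\ge0$. Because $q\le1$,

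$$qM\le q\psi_\varepsilon(z)=qz+\frac{\mathbb E[\mathcal C-z]^+}{1-\alpha}\le R.\qquad∎$$

### B. Proof of Proposition 1

Suppose that $\mathbb P(\mathcal C>\mathrm{TR})\ge\varepsilon$. There are finitely many outcomes, so some $y>\mathrm{TR}$ has $\mathbb P(\mathcal C\ge y)\ge\varepsilon$. Lemma 2 then gives $M>\mathrm{TR}$, a contradiction. In particular, no contingency with $p_k\ge\varepsilon$ causes a deficit. The nominal outcome causes none because $\mathrm{TR}\ge M\ge0$.

For the repeated market, we use the maximal ergodic inequality [14]. It states that a stationary, nonnegative, integrable sequence $(Y_j)$ satisfies, for every $y>0$,

$$\mathbb P\Big(\sup_{T\ge1}\frac1T\sum_{j=1}^TY_j>y\Big)\le\frac{\mathbb E Y_1}{y}.$$

Let $\mathcal C^{(j)}$ be the recourse cost in period $j$, and let $z$ minimize $\psi_\varepsilon$. Put $Y_j=[\mathcal C^{(j)}-z]^+$ and $m=\mathbb EY_1$. Adequacy means that $\mathrm{TR}\ge z+m/\varepsilon$. Since $\mathcal C^{(j)}\le z+Y_j$, a negative cumulative balance at time $T$ implies $T^{-1}\sum_{j\le T}Y_j>m/\varepsilon$. If $m=0$, this almost surely never happens. If $m>0$, apply the maximal inequality with $y=m/\varepsilon$. ∎

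### C. Properties of the two-bus network

Consider any feasible schedule of $\mathcal N(\gamma)$, and let $u=g_2+\overline r_2\ge0$. The offers give $C+W\ge\gamma u$. After line A fails and recourse is taken, bus 2 produces at most $u$ and imports at most $\beta$. Together with Lemma 2, this gives

$$R\ge qM\ge q\,\mathcal C_1\ge q(1-\beta-u),\qquad J\ge q(1-\beta)+(\gamma-q)u.\tag{15}$$

Let $s^0$ be the schedule that imports all demand, holds $1-\beta$ units of free downward reserve at bus 1, and sheds $1-\beta$ only in contingency 1. It has $C=W=0$ and $R=q(1-\beta)$. By (15), it is optimal whenever $\gamma\ge q$. If $\gamma>q$, then (15) forces every optimal schedule to satisfy

$$u=0,\qquad J^\star=R^\star=q(1-\beta),\qquad M^\star=1-\beta.\tag{16}$$

Here $d\in\mathcal G$ and $C(d)=\gamma$. Summing Definition 3 over the two buses shows that every admissible settlement satisfies

$$t_{1,k}+t_{2,k}\le\gamma-C-W-\mathcal C_k.\tag{17}$$

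### D. Proof of Theorem 1

Apply Lemma 1 with $\tau=0$ and $g'=g^\star$. Since $\pi^\top(d-g^\star)=\mathrm{MS}+W$, inequalities (11) and (12) give (5). Since $V_0-C(g^\star)\ge R^\star$, inequalities (11) and (13) give

$$\mathrm{TR}\ge R^\star+\frac{\beta}{1-\beta}R^\star=\frac{R^\star}{1-\beta}.$$

We have $R^\star\ge0$ by Lemma 2, and $W,\mathrm{LOC}\ge0$. Hence $\mathrm{MS}\ge\mathrm{TR}\ge0$, and (5) implies $\mathrm{TR}\ge\beta\,\mathrm{MS}$.

For attainment, take $s^0$ in $\mathcal N(q)$, with any $\varepsilon\in(0,1-\alpha]$. Inequality (17) with $k=0$ gives $\mathrm{TR}\le q=R^\star/(1-\beta)$. So $\mathrm{TR}=q$, and the second bound in (6) is attained. Since $\mathrm{MS}\ge\mathrm{TR}$, the right side of (5) is at least $q$. Thus (5) is also attained.

For the remaining bound, take $\mathcal N(0)$ and reduce the capacity of generator 2 to $1-\beta$. Schedule $g=(1,0)$, and shift $1-\beta$ units to generator 2 in contingency 1. This costs zero and is optimal. Use bus 1 as the reference bus. Put multiplier $q$ on the short-term emergency limit from bus 1 to bus 2 in contingency 1, and zero on all other network constraints. On (1d), Lemma 2 gives $R\ge q\,\mathcal C_1$, so

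$$L=R-q\,\mathcal C_1+q\,(1-\beta-g_2-\delta g_{1,2})\ge0.$$

These multipliers are therefore optimal. They give $\pi=(0,q)$, $\mathrm{MS}=q$, and $\mathrm{LOC}=q(1-\beta)$. Hence $\mathrm{TR}=\beta\,\mathrm{MS}>0$. ∎

### E. Proof of Theorem 2

Take $\varepsilon=(1-\alpha)(1-\beta)$, so that $q=1-\beta$. By (6) and Lemma 2, $\mathrm{TR}\ge R^\star/q\ge M^\star$. The last claim follows from Proposition 1. ∎

### F. Proof of Theorem 3

Every return of Algorithm 1 satisfies (8). If $C(g^\star)\ge0$, then $qM^\star\le R^\star\le J^\star$, which gives the relative bound. It remains to establish adequacy and to justify Step 3.

*Return at Step 1.* Either $M^\star=0$ or $q\ge1-\beta$. In both cases, (6) and Lemma 2 give $\mathrm{TR}\ge qM^\star/(1-\beta)\ge M^\star$.

*An inequality for positive weights.* From now on, $M^\star>0$ and $q<1-\beta$. Let $s$ solve R-SCED$(\tau)$ for some $\tau>0$. Write

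$$M=M(s),\qquad D=J(s)-J^\star\ge0,\qquad b=(1-\beta)(1-q).$$

Comparing $s$ with $s^\star$ in (4) gives

$$M\le M^\star-D/\tau.\tag{18}$$

By Lemma 2,

$$V_\tau-C(g^\star)=D+W(s^\star)+R^\star+\tau M\ge D+qM^\star+\tau M.$$

Now use (11), (13) with $g'=g^\star$, and $R(s)\ge qM$. For any optimal multipliers,

$$(1-\beta)\mathrm{TR}\ge(1-\beta)(q+\tau)M+\beta(D+qM^\star+\tau M).$$

Subtracting $(1-\beta)M$ yields

$$(1-\beta)(\mathrm{TR}-M)\ge\beta(D+qM^\star)-(b-\tau)M.\tag{19}$$

*Return at Step 2.* Here $b-\bar\tau=\beta q$. The right side of (19) equals $\beta D+\beta q(M^\star-M)$, which is nonnegative by (18).

*Return at Step 3.* Here $J(\bar s)>B$. The schedule $s^\star$ satisfies the budget strictly, so a multiplier $\omega\ge0$ exists. The returned schedule $s$ minimizes $M+\omega J$ over (1), and $\omega(J(s)-B)=0$.

Since $J(s)\le B<J(\bar s)$ and $\bar s$ minimizes $J+\bar\tau M$, we must have $M(s)>M(\bar s)$. This rules out $\omega=0$. Consequently $s$ solves R-SCED$(\tau)$ with $\tau=1/\omega$, and $D=\Lambda M^\star$. Adding the optimality inequalities for $s$ and $\bar s$ gives

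$$(\bar\tau-\tau)\big(M(s)-M(\bar s)\big)\ge0.$$

Thus $0<\tau\le\bar\tau<b$. By (18) and the arithmetic-geometric mean inequality,

$$(b-\tau)M\le\Big(b+\Lambda-\tau-\frac{b\Lambda}{\tau}\Big)M^\star\le(\sqrt b-\sqrt\Lambda)^2M^\star.\tag{20}$$

Substitution of (7) gives

$$\sqrt b-\sqrt\Lambda=\frac{\sqrt\beta\,\big(1-\sqrt{\beta(1-q)}\big)}{\sqrt{1-\beta}},\qquad \Lambda+q=\frac{\big(1-\sqrt{\beta(1-q)}\big)^2}{1-\beta}.$$

The right side of (20) therefore equals $\beta(\Lambda+q)M^\star=\beta(D+qM^\star)$. Inequality (19) now gives $\mathrm{TR}\ge M$. ∎

### G. Proofs of Theorem 4 and Corollary 1

Let $\theta=\sqrt{1-q}-\sqrt\beta$, which is positive by hypothesis. The choice of $\gamma$ gives

$$1-\gamma=\sqrt{\beta(1-q)},\qquad\gamma-q=\theta\sqrt{1-q},\qquad1-\beta-\gamma=\theta\sqrt\beta.$$

In particular $\gamma>q$, so (16) holds. Contingency 1 has probability $\varepsilon$, so the settlement has no deficit there. By (17) and (15),

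$$0\le\gamma-\gamma u-(1-\beta-u),\qquad\text{that is,}\qquad u\ge\frac{1-\beta-\gamma}{1-\gamma}.$$

Using (15) again,

$$J(s)-J^\star\ge\frac{(\gamma-q)(1-\beta-\gamma)}{1-\gamma}=\theta^2=\Lambda M^\star.$$

Since $J^\star=qM^\star$, this proves Theorem 4.

For Corollary 1, combine Theorem 3 and Proposition 1 with

$$M^\star\le\max_k\mathcal C_k(s^\star),\qquad\Lambda\le\frac{(1-\sqrt\beta)^2}{1-\beta}=\frac{1-\sqrt\beta}{1+\sqrt\beta}.$$

For optimality, let $\varepsilon\downarrow0$ in Theorem 4 and take $s^\star=s^0$. Then $M^\star=\max_k\mathcal C_k(s^\star)$, and $\Lambda$ tends to the stated coefficient. ∎

### H. Proofs of Propositions 2 and 3

*Proposition 2.* The constraints (9) and $-\underline r\le\delta g_k\le\overline r$ imply $g+\delta g_k\in\mathcal G$. Conversely, take a schedule satisfying (1), and replace its reserves by $\min\{\underline r,g-\underline g\}$ and $\min\{\overline r,\overline g-g\}$. This preserves feasibility and enforces (9). It leaves $M$ unchanged and does not increase $J$. The two formulations therefore have the same optimal value, and an optimal schedule keeps its values of $J$, $R$, and $M$.

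In the new formulation, dualize the bounds on $\delta g_k$ as well as (1a)–(1c). This adds

$$\sum_k\big[\overline\rho_k^\top(\delta g_k-\overline r)-\underline\rho_k^\top(\delta g_k+\underline r)\big]$$

to $L$. The Lagrangian and the remaining constraints now separate between $(g,\underline r,\overline r)$ and the recourse variables. An optimal schedule minimizes the Lagrangian, so its energy and reserves maximize

$$\pi^\top g+\sum_k(\underline\rho_k^\top\underline r+\overline\rho_k^\top\overline r)-C(g)-W$$

subject to (9) and $\underline r,\overline r\ge0$. This problem separates by generator, which proves the claim about profits.

Evaluate the Lagrangian at the optimal energy and reserves with zero recourse. This gives $V_\tau\le C+W+\mathrm{MS}'-\mathrm{CR}$, which is (11) with $\mathrm{MS}'$ in place of $\mathrm{TR}$. The added terms vanish at zero reserves and zero recourse, so (14), (12), and (13) still hold. The proofs of Theorems 2 and 3, and of the second bound in (6), use the prices only through (11) and (13). They therefore apply to $\mathrm{MS}'$. ∎

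*Proposition 3.* Keep $\Delta_d$ and all costs fixed. Replace $d$ by $d+w$ and $f$ by $f-Hw$, and subtract $H_kw$ from both $f_k^{\sf DA}$ and $f_k^{\sf SE}$. The constraints and the Lagrangian are unchanged, while $\mathrm{TR}$ becomes $\mathrm{TR}+\pi^\top w$. The new nominal and drastic-action limits are nonnegative. Since $\beta-\beta_\phi=\phi\beta(1-\beta_\phi)$,

$$(f_k^{\sf SE}-H_kw)-\beta_\phi(f_k^{\sf DA}-H_kw)\ge(1-\beta_\phi)(\phi\beta f_k^{\sf DA}-H_kw)\ge0.$$

The new data thus satisfy Assumption 1 with $\beta_\phi$, and Theorems 2 and 3 apply. ∎
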